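\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathrm E}
\newcommand{\M}{\mathcal M_\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\CvM}{\operatorname{CvM}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Cram\'er--Wold bounds for sub-Gaussian laws in Hilbert spaces with applications to testing marginal homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
One Gaussian random projection almost surely separates two distinct light-tailed distributions on a Hilbert space. Many tests for functional data rest on this fact. We determine by how much it separates them, up to constant factors in the exponent. The distributions are sub-Gaussian, their $j$-th coordinate in a given basis has scale at most $j^{-\beta}$, and their Wasserstein distance is at least $\eps$. In infinite dimension, the worst-case distance between the projections is $\exp(-\Theta(\Lambda))$ as $\eps\to0$, where $\Lambda=\eps^{-2/(2\beta-1)}\log(1/\eps)$ for $1/2<\beta<1$, $\Lambda=\eps^{-2}\log^3(1/\eps)$ at the Brownian value $\beta=1$, and $\Lambda=\eps^{-2}$ for $\beta>1$. No other law of the direction improves these orders. More generally, we find the order of the logarithm of the sample size needed to test marginal homogeneity through the hypotheses generated by $M$ data-independent projections of rank $k$. It depends on $k$ and $M$ only through $k+\log M$. The result also holds in finite dimension $p$, with constants free of $p$, if $k+\log M$ is at most a small multiple of $p$. For $k=1$, a Cram\'er--von Mises test with Gaussian directions attains the optimal order without knowledge of $\beta$.
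\end{abstract}

\section{Introduction}

Curves and high dimensional vectors are often compared by way of their one-dimensional projections. The justification is a strengthening of the Cram\'er--Wold theorem due to \cite{cfr07}. Under a moment condition, two different distributions on a separable Hilbert space have different projections in almost every direction with respect to a non-degenerate Gaussian measure. One random direction therefore gives a consistent test, see \cite{cfr06}. To gain power and stability, several directions are combined, for example by \cite{cf10}. \cite{ns26} draw directions from Gaussian mixtures. \cite{dg18,dg20} integrate a Cram\'er--von Mises distance over a whole space of directions, in the second paper to test marginal homogeneity of paired observations. In their computations for that test, the integral is replaced by an average over 500 random directions. Consistency alone cannot rank these proposals. To do so, one has to know how much of a difference between two distributions is left after projecting, and how this depends on the number and the law of the projections.

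\medskip
Quantitative Cram\'er--Wold theorems are known in finite dimension. \cite{kk94} bound the distance between densities which share finitely many projections. \cite{bg24} bound the Wasserstein distance by a power of the largest Wasserstein distance between projections, with an exponent that tends to zero as the dimension grows. Stability for a restricted set of directions in Euclidean space is the subject of \cite{res26}. In Hilbert spaces, \cite{han23} relates a sliced Wasserstein distance to weak convergence. We are not aware of published matching bounds for the theorem of \cite{cfr07} in infinite dimension, even for a single projection.

\medskip
In this paper, we give such bounds for sub-Gaussian distributions whose coordinates have scales at most $j^{-\beta}$. We allow $M$ projections of rank $k$, chosen at random and independently of the data. The bounds match up to constant factors in the exponent. For small separations they cover functional data, and also high dimensional data as long as $k+\log M$ is small compared with the dimension. They have three consequences.
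\begin{enumerate}
\item There is a phase transition at $\beta=1$, the regularity of Brownian motion. For rougher curves, a test based on one projection misses the best possible separation rate only by a power of $\log\log n$. For smoother curves its rate stays at $(\log n)^{-1/2}$, while the best possible rate is $(\log n)^{1/2-\beta}$.
\item The projections enter only through $k+\log M$. Hence $k$ linear measurements examined jointly are worth as much as $e^{\Theta(k)}$ measurements examined one at a time.
\item Independent Gaussian directions with polynomially decaying variances in the given basis are optimal in order among all data-independent choices. The decay need not be matched to that of the data.
\end{enumerate}

To show that projections retain a difference, we find one frequency at which the characteristic functions differ. We then join it to a Gaussian random frequency by an analytic curve. For the converse, we use that a vector splits its length almost evenly between two random complementary subspaces of equal dimension. We construct distant distributions whose characteristic functions agree to a very high order on all evenly split vectors. At $\beta=1$, an error-correcting code couples these constructions across scales.

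\medskip
Section \ref{sec:model} contains the model, the Cram\'er--Wold bounds and their consequences for testing. Section \ref{sec:stock} shows that standard models for stock market returns fall into the critical case. The proofs are collected in the Appendix.

\section{Testing marginal homogeneity by random projections}\label{sec:model}

Let $H$ be a separable real Hilbert space with orthonormal basis $\{e_j;j\in I\}$. Here $I=\{1,\dots,p\}$, or $I=\N$ and $p=\infty$. We write $u_j=\langle u,e_j\rangle$. The data are independent and identically distributed pairs
\[
X_i=(X_{i,1},X_{i,2}),\quad i=1,\dots,n,
\]
in $H\times H$ with marginal distributions $P$ and $Q$. The dependence within a pair is arbitrary. We test
\[
\mathcal H:P=Q\quad\text{versus}\quad \mathcal K_\eps: P,Q\in\M,\ W(P,Q)\ge\eps ,
\]
where $W(P,Q)$ is the infimum of $\E\|X-Y\|$ over all couplings of $P$ and $Q$. The class $\M$ consists of all distributions $P$ on $H$ with
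\begin{equation}\label{eq:class}
\int e^{\langle u,x\rangle}P(\mathrm dx)\le 2e^{q(u)}\ \text{ for all }u\in H,\qquad q(u)=\sum_{j\in I}j^{-2\beta}u_j^2 .
\end{equation}
We take $\beta\ge0$, and $\beta>1/2$ if $p=\infty$. No density is assumed, and the coordinates may be dependent. A constant factor in $q$ amounts to a change of units. The case $\beta=0$, $p<\infty$ is that of ordinary sub-Gaussian vectors.

A \emph{$(k,M)$-design} is a random family $\Pi=(\Pi_1,\dots,\Pi_M)$ of bounded linear maps $H\to\R^k$ which is independent of the data. Its joint law is arbitrary. The rows of a map $x\mapsto(\langle u^1,x\rangle,\dots,\langle u^k,x\rangle)$ are the vectors $u^1,\dots,u^k$. In the \emph{Gaussian design}, the $kM$ rows are independent copies of
\[
U=\sum_{j\in I}j^{-\gamma}g_je_j .
\]
Here the $g_j$ are independent standard normal variables and $\gamma\ge0$ is fixed, with $\gamma>1/2$ if $p=\infty$.

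Put $\bar\eps=\max_{j\in I}j^{1/2-\beta}$. Throughout, $0<\eps\le\bar\eps$ and
\[
d=\max\{j\in I;\ j^{1/2-\beta}\ge\eps\},\qquad \ell=k+\log M .
\]
Thus $d=p$ if $\beta\le1/2$, and $d=\min(p,\lfloor\eps^{-2/(2\beta-1)}\rfloor)$ otherwise. All results are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(\eps,\ell)=\frac{d^{2-2\beta}}{\eps^2}\,\psi\Big(\frac d\ell\Big),\qquad
\psi(x)=\begin{cases}\log(ex),&\beta<1,\\ \log^3(ex),&\beta=1,\\ x^{2\beta-2},&\beta>1,\end{cases}\quad x\ge1,
\end{equation}
with $\psi(x)=1$ for $x<1$. Note that $\Lambda(\eps,\ell)\ge d$.

We fix error probabilities $\alpha,\eta>0$ with $\alpha+\eta<1$. The letters $c$ and $C$ denote positive constants that depend only on $\beta,\gamma,\alpha,\eta$ and may change between occurrences. They never depend on $p,k,M,\eps,n,P$ or $Q$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Distances between the projected distributions}

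For $u\in H$, let $\kappa(u)$ be the Kolmogorov distance between the laws of $\langle u,\cdot\rangle$ under $P$ and under $Q$. For a linear map $T:H\to\R^k$, let $\kappa(T)$ be the supremum of $\kappa(u)$ over the span of its rows. This is the largest difference between the two projected laws on a half-space. The largest difference on a Borel set is denoted by $\TV(T)$, so that $\kappa(T)\le\TV(T)$.

\begin{theorem}\label{th:cw}
{\rm(a)} Let $P,Q\in\M$ with $W(P,Q)\ge\eps$. With probability at least $1-\eta$, the Gaussian design satisfies
\[
\max_{s\le M}\kappa(\Pi_s)\ge\exp\{-C\Lambda(\eps,\ell)\}.
\]
{\rm(b)} Suppose that $\eps\le c\bar\eps$ and $\ell\le cd$. For every $(k,M)$-design there are $P,Q\in\M$ with $W(P,Q)\ge\eps$ such that, with probability at least $1-\eta$,
\[
\max_{s\le M}\TV(\Pi_s)\le\exp\{-c\Lambda(\eps,\ell)\}.
\]
\end{theorem}

The pair in (b) depends on the law of the design but not on its realization. For $p=\infty$ and $k=M=1$ we obtain the three exponents in the abstract. For $\beta=0$ and $\eps=\delta\sqrt p$, with $\delta$ and $\ell/p$ small, the exponent is $\delta^{-2}p\log(ep/\ell)$.

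\subsection{Optimal projection tests}

A projection test rejects $\mathcal H$ because it finds that a projected hypothesis is false. Formally, a \emph{$(k,M)$-projection test} consists of a $(k,M)$-design and a decision rule. The rule may depend on $\Pi$ and is applied to the observations
\[
\big((\Pi_sX_{i,1},\Pi_sX_{i,2})\big)_{s\le M}\in(\R^k\times\R^k)^M,\quad i=1,\dots,n.
\]
For every value of $\Pi$, we require level $\alpha$ under all distributions on $(\R^k\times\R^k)^M$ for which each of the $M$ pairs has equal marginals. A Bonferroni combination of valid tests is an example. A test that compares the joint laws of all $kM$ measurements is covered as a $(kM,1)$-projection test.

Let $n^*(\eps,k,M)$ be the smallest $n$ for which some $(k,M)$-projection test has power at least $1-\eta$ throughout $\mathcal K_\eps$.

\begin{theorem}\label{th:n}
Suppose that $\eps\le c\bar\eps$ and, if $p<\infty$, that $k+\log M\le cp$. Then
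\[
\log n^*(\eps,k,M)\asymp\Lambda(\eps,k+\log M),
\]
and the Gaussian design attains this order. For $M=1$, the lower bound remains true if the level is required only on average over $\Pi$ and only for $P=Q\in\M$.
\end{theorem}

For functional data, this can be stated in terms of rates. For $x,\ell\ge1$, put $y=\min(\ell,x)$ and
\[
\eps^*(x,\ell)=\begin{cases}\{\log(ex/y)/x\}^{\beta-1/2},&1/2<\beta<1,\\ \{\log^3(ex/y)/x\}^{1/2},&\beta=1,\\ y^{1-\beta}x^{-1/2},&\beta>1.\end{cases}
\]

\begin{corollary}\label{cor}
Let $p=\infty$ and $n\ge C$. Uniformly in $k$ and $M$,
\[
\inf\{\eps;\ n^*(\eps,k,M)\le n\}\asymp\eps^*(\log n,\,k+\log M).
\]
\end{corollary}

For $\ell\ge\log n$ the formula levels off at $(\log n)^{1/2-\beta}$. The proof shows that no test at all beats this rate. Rates of this form are familiar from the convergence of empirical measures, see \cite{lei20}.

\medskip
For $k=1$, the statistic of \cite{dg20} is optimal once its directions are Gaussian. Let $F_{n,1}(u,\cdot)$ and $F_{n,2}(u,\cdot)$ be the empirical distribution functions of the two samples projected on $u$, and let $\bar F_n$ be their average. With independent copies $U_1,\dots,U_M$ of $U$, put
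\[
D_n(u)=n\int[F_{n,1}(u,y)-F_{n,2}(u,y)]^2\bar F_n(u,\mathrm dy),\qquad
\CvM_{n,M}=\frac1M\sum_{s=1}^MD_n(U_s).
\]
For $M=\infty$, the average is replaced by the integral over the law of $U$.

\begin{theorem}\label{th:cvm}
Let $1\le M\le\infty$. The test that rejects for $\CvM_{n,M}>4/\alpha$ has level $\alpha$ for every $n$, and it is a $(1,M)$-projection test if $M<\infty$. Its power is at least $1-\eta$ throughout $\mathcal K_\eps$ whenever
\[
\log n\ge C\Lambda(\eps,1+\log M).
\]
The power statement also holds if $4/\alpha$ is replaced by the critical value from the centered paired bootstrap of \cite{dg20}, with the directions held fixed.
\end{theorem}

The test uses neither $\beta$ nor $\eps$. We make no claim about the finite sample level of the bootstrap version.

\section{Applications to stock market returns}\label{sec:stock}

\cite{dg20} regard the log-returns over one period as an element of $H=L^2[0,1]$, with the normalized Legendre polynomials as basis. Suppose that such a curve has the form
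\[
X(t)=\int_0^t\mu(s)\dd s+\int_0^t\sigma(s)\dd B(s).
\]
Here $B$ is a Brownian motion, and the drift and the volatility are predictable with $|\mu|\le\bar\mu$ and $|\sigma|\le\bar\sigma$ for constants $\bar\mu,\bar\sigma>0$. This includes the Black--Scholes model and bounded stochastic volatility within a period. With $\tilde u(s)=\int_s^1u(t)\dd t$ we have $\langle u,X\rangle=\int\tilde u\mu\dd s+\int\tilde u\sigma\dd B$. The exponential martingale gives
\[
\E e^{\langle u,X\rangle}\le\exp\big(\bar\mu\|\tilde u\|+\bar\sigma^2\|\tilde u\|^2/2\big)\le2\exp\big\{(\bar\mu^2+\bar\sigma^2)\|\tilde u\|^2/2\big\}.
\]
By the integration formula for Legendre polynomials, $\tilde e_j$ is a combination of $e_{j-1},e_j,e_{j+1}$ with coefficients of modulus at most $1/j$, where $e_0=0$. Hence $\|\tilde u\|^2\le9\sum_jj^{-2}u_j^2$. After a change of units, the law of $X$ belongs to the critical class $\mathcal M_1$.

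Assume that the periods are independent and identically distributed. By Theorem \ref{th:cvm}, any fixed number of Gaussian directions detects Wasserstein differences of order $(\log\log n)^{3/2}(\log n)^{-1/2}$ between two markets, however the markets depend on each other. Integration over all directions gives $(\log n)^{-1/2}$. Both orders are sharp over $\mathcal M_1$. The least favorable distributions are not claimed to be price models, and the constants are not meant for small samples.

The choice of Gaussian directions matters when the integral is simulated. Each direction drawn by \cite{dg20} has finitely many non-zero coordinates. For fixed $M$, there is thus an index $j$ which, with probability close to one, occurs in none of the draws. A difference confined to that coordinate then stays invisible for every $n$. Their consistency theorem concerns the exact integral and is not affected.

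\begin{appendix}
\section{Proofs}

We derive Theorem \ref{th:cw}(a) and Theorem \ref{th:cvm} from a more detailed statement about the set of good directions. We use repeatedly that
\begin{equation}\label{eq:second}
\int\langle u,x\rangle^2P(\mathrm dx)\le9q(u),\quad P\in\M .
\end{equation}
This follows from $y^2/2\le\cosh y-1$ and \eqref{eq:class} at $\pm u/\sqrt{q(u)}$.

\begin{theorem}\label{th:good}
Let $\eta\le1/2$, and let $P,Q\in\M$ satisfy $W(P,Q)\ge\eps$. There is a constant $C$ such that the sets $G_r=\{u;\kappa(u)\ge e^{-C\Lambda(\eps,r)}\}$, $r=1,\dots,d$, have the following properties.
\begin{itemize}
\item[\rm(a)] $\Pr(U\in G_1)\ge1-2\eta$.
\item[\rm(b)] $\Pr(U\in G_r)\ge e^{-Cr}$.
\item[\rm(c)] If $k\ge Cr$, the span of $k$ independent copies of $U$ meets $G_r$ with probability at least $1-3\eta$.
\end{itemize}
\end{theorem}

\textbf{Proof} \textsc{Step 1: Scales.} Let $D=\min(p,Ad)$ with a large integer $A=A(\beta)$. If $D<p$, then $\beta>1/2$ and $(d+1)^{1/2-\beta}<\eps$. We can therefore choose $A$ such that, in all cases,
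\begin{equation}\label{eq:tail}
9\sum_{j\in I,\,j>D}j^{-2\beta}\le\eps^2/64 .
\end{equation}
For $j\le D$, write $\bar\jmath=\max(j,r)$ and
\[
S=\sum_{j\le D}\bar\jmath^{\,-\beta},\qquad \theta_j^2=\frac{768\,S\,\bar\jmath^{\,\beta}}{\eps^2},\qquad a_j=\bar\jmath^{\,-2\beta}\theta_j^2,\qquad K_0=\sum_{j\le D}a_j=\frac{768\,S^2}{\eps^2}.
\]
The $\theta_j$ are non-decreasing, the $a_j$ are non-increasing, and $S\ge D^{1-\beta}$. Consequently,
\begin{equation}\label{eq:a}
a_j\ge c\,d^{1-2\beta}\eps^{-2}\ge c,\qquad D\le CK_0,\qquad \log(1/\eps)\le CK_0 .
\end{equation}
Let $\omega=1/\{2\log(eD/r)\}$ if $\beta\le1$, and $\omega=\min\{1/2,(\beta-1)/4\}$ if $\beta>1$. Put $K=\sum_{j\le D}a_j(\bar\jmath/r)^{2\omega}\ge K_0$. For $\beta\le1$ we have $K\le eK_0$, where $S\le Cd^{1-\beta}$ if $\beta<1$ and $S\le C\log(ed/r)$ if $\beta=1$. For $\beta>1$, both $S$ and $\sum_{j\le D}\bar\jmath^{\,-\beta}(\bar\jmath/r)^{2\omega}$ are at most $Cr^{1-\beta}$. In each case,
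\begin{equation}\label{eq:K}
K/\omega\le C\Lambda(\eps,r).
\end{equation}

\textsc{Step 2: An analytic curve.} For $u,v\in H$, define
\[
\Phi(u+\mathrm iv)=\int e^{\mathrm i\langle u,x\rangle-\langle v,x\rangle}(P-Q)(\mathrm dx).
\]
Then $|\Phi(u)|\le2$ and $|\Phi(u+\mathrm iv)|\le4e^{q(v)}$. By Lemma \ref{lem:freq} below, there is $t=\sum_{j\le D}t_je_j$ with $|t_j|\le\theta_j$ and $|\Phi(t)|\ge e^{-CK_0}$. For complex $\zeta$, put
\begin{align*}
h(\zeta)&=\sum_{j<r}t_je_j+\sum_{j=r}^D(ej/r)^{-\zeta}t_je_j,\\
V&=\theta_r\Big\{\sum_{j<r}(j/r)^\beta g_je_j+\sum_{j\in I,\,j\ge r}(r/j)^\gamma g_je_j\Big\},\\
F(\zeta)&=\Phi\big(h(\zeta)+(1-e^{-\zeta})V\big).
\end{align*}
For fixed $V$, the function $F$ is entire and $F(0)=\Phi(t)$. The coordinates $j\le D$ contribute at most $K_0$ to $\E q(V)$. If there are others, then $\beta>1/2$ and they contribute at most $C\theta_D^2D^{1-2\beta}=CDa_D\le CK_0$. Thus $\E q(V)\le CK_0$.

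On the half-plane $\operatorname{Re}\zeta\ge-\omega$ we have $q(\operatorname{Im}h(\zeta))\le eK$ and $|1-e^{-\zeta}|\le3$. Hence $|F|\le e^B$ there, with $B=\log4+6K+18q(V)$. Fix a constant $\zeta_0\ge\gamma+\beta/2+1$ with $8e^{-2\zeta_0}\le\eta^2$. We apply Lemma \ref{lem:half} below to $f(z)=e^{-B}F(z-\omega)$ and take expectations. This yields
\[
\int_{\zeta_0}^{\zeta_0+1}\E\log\frac2{|F(\zeta)|}\dd\zeta\le\frac{2\pi(\zeta_0+2)^3}\omega(\E B+CK_0)\le C\Lambda(\eps,r).
\]
So there is a non-random $\zeta\in[\zeta_0,\zeta_0+1]$ for which the real Gaussian vector $Z=h(\zeta)+(1-e^{-\zeta})V$ satisfies $\E\log(2/|\Phi(Z)|)\le C\Lambda(\eps,r)$.

For real $u$, integration by parts bounds $|\Phi(u)|$ by the $L^1$-distance of the two projected distribution functions. We split this integral at $\pm y$ and use \eqref{eq:second}, which gives $|\Phi(u)|\le2y\kappa(u)+18q(u)/y$. Optimizing over $y$, we obtain $|\Phi(u)|^2\le144\kappa(u)q(u)$. Moreover, $\E q(Z)\le Cr^{2\beta}K_0$. Jensen's inequality, \eqref{eq:a} and \eqref{eq:K} now give $\E\log(1/\kappa(Z))\le C\Lambda(\eps,r)$. Since $\kappa\le1$, Markov's inequality shows that
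\begin{equation}\label{eq:Z}
\Pr(Z\in G_r)\ge1-\eta
\end{equation}
if the constant in the definition of $G_r$ is large enough.

\textsc{Step 3: Comparison of $Z$ and $U$.} The set $G_r$ is invariant under multiplication by positive numbers. Dividing $Z$ by $(1-e^{-\zeta})\theta_rr^\gamma$, we obtain the vector
\[
Z'=\sum_{j\in I}j^{-\gamma}w_je_j,\qquad w_j=\mu_j+\sigma_jg_j ,
\]
which also satisfies \eqref{eq:Z}. For $j<r$ we have $\sigma_j=(j/r)^{\beta+\gamma}$ and $|\mu_j|\le2$. For $j\ge r$ we have $\sigma_j=1$ and $|\mu_j|\le2e^{-\zeta}(j/r)^{\gamma+\beta/2-\zeta}\le2e^{-\zeta_0}r/j$, with $\mu_j=0$ for $j>D$. Thus $\sum_{j\ge r}\mu_j^2\le\eta^2r$. Since $\sum_{j<r}\log(r/j)\le r-1$, the Kullback--Leibler divergence of the law of $Z'$ from that of $U$ is
\[
\mathrm{KL}=\frac12\sum_j(\mu_j^2+\sigma_j^2-1-\log\sigma_j^2)\le(2+\beta+\gamma)(r-1)+\eta^2r/2 .
\]
For $r=1$, Pinsker's inequality gives (a). For general $r$, the data processing inequality gives
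\[
\Pr(Z'\in G_r)\log\frac1{\Pr(U\in G_r)}\le\mathrm{KL}+\log2,
\]
which proves (b).

For (c), take an $r$-dimensional subspace $E$ of $\R^D$ that contains $\mu$ and the first $r-1$ unit vectors. For a sequence $x$, let $x_E$ be the orthogonal projection of its first $D$ coordinates on $E$, and let $x_\perp=x-x_E$. The difference $w-g$ lies in $E$ and is a function of $g_E$. Hence $w_\perp=g_\perp$ is independent of $w_E$. Also $\E\|w_E\|^2\le\|\mu\|^2+r\le6r$.

Let $g^1,\dots,g^k$ be the coefficient sequences of the $k$ copies of $U$, taken independent of $w$. The map $T:a\mapsto\sum_ia_ig^i_E$ is a standard Gaussian $r\times k$ matrix. With probability at least $1-\eta$, its smallest singular value is at least $\sqrt k-\sqrt r-\sqrt{2\log(2/\eta)}$, see Corollary 5.35 of \cite{ver12}. If $k\ge Cr$, this singular value exceeds $\|w_E\|$ with probability at least $1-2\eta$. On that event, $Ta=w_E$ has a solution of norm less than one. Adding a vector from the kernel of $T$, we get a solution of norm one.

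Choose such a unit vector $a$ as a measurable function of $(T,w_E)$, and let $a$ be a fixed unit vector outside the event. Given $(T,w_E)$, the sequence $\sum_ia_ig^i_\perp$ has the law of $g_\perp$. Therefore $w_E+\sum_ia_ig^i_\perp$ has the law of $w$. It equals $\sum_ia_ig^i$ with probability at least $1-2\eta$. Now (c) follows from \eqref{eq:Z}. \hfill$\square$

\medskip
The first auxiliary result is a smoothing inequality in the spirit of \cite{bg24}, with a separate bandwidth for each coordinate.

\begin{lemma}\label{lem:freq}
In the notation above, the maximum $\delta$ of $|\Phi(\sum_{j\le D}t_je_j)|$ over $|t_j|\le\theta_j$ is at least $e^{-CK_0}$.
\end{lemma}

\textbf{Proof} Let $\xi_1,\dots,\xi_D$ be independent with density proportional to $(\sin(x/4)/x)^4$. They have variance $12$, and their characteristic function vanishes outside $[-1,1]$. Let $P'$ be the law of $(\langle X,e_j\rangle+\xi_j/\theta_j)_{j\le D}$, where $X\sim P$ is independent of the $\xi_j$. Define $Q'$ likewise. We have $12\sum_j\theta_j^{-2}=\eps^2/64$. Together with \eqref{eq:second} and \eqref{eq:tail}, this gives $W(P',Q')\ge\eps/2$. By Fourier inversion, the density $f$ of $P'-Q'$ satisfies $|f|\le\delta\prod_j\theta_j$.

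Put $v(x)=\prod_{j\le D}(1+j^\beta|x_j|)$. Then $v(x)\ge\|x\|$, $v(x+y)\le v(x)v(y)$ and $\int v^{-2}=\prod_j2j^{-\beta}$. Further, $v(x)^2$ is at most the sum of $\exp(2\sum_j\pm j^\beta x_j)$ over all choices of signs. So \eqref{eq:class} gives $\int v^2\dd P\le2^{D+1}e^{4D}$, and the same holds for $Q$. Since $j^\beta/\theta_j\le a_j^{-1/2}\le C$, it follows that $\int v^2|f|\le C^D$. Kantorovich duality and H\"older's inequality yield
\[
\frac\eps2\le\int v|f|\le(\sup|f|)^{1/4}\Big(\int v^2|f|\Big)^{3/4}\Big(\int v^{-2}\Big)^{1/4}\le C^D\Big(\delta\prod_{j\le D}j^{-\beta}\theta_j\Big)^{1/4}.
\]
The logarithm of the last product is $\beta\sum_{j<r}\log(r/j)+\frac12\sum_j\log a_j\le\beta r+K_0$. The claim follows from \eqref{eq:a}. \hfill$\square$

\medskip
The second one is a classical propagation of smallness estimate. Reducing such estimates in high dimension to one variable is also the approach of \cite{cw01} and \cite{nsv03}.

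\begin{lemma}\label{lem:half}
Let $f$ be entire with $|f(z)|\le1$ for $\operatorname{Re}z\ge0$, and let $0<\omega\le1/2$. Then
\[
\int_1^\infty x^{-3}\log\frac1{|f(x)|}\dd x\le\frac{2\pi}\omega\log\frac1{|f(\omega)|}.
\]
\end{lemma}

\textbf{Proof} The function $f(\sin z)$ is bounded by one on the strip $0\le\operatorname{Re}z\le\pi/2$. The logarithm of its modulus is therefore at most the Poisson integral of the boundary values, see Lemma 4.2 in Chapter V of \cite{sw71}. We apply this at $x_0=\arcsin\omega$ and keep only the boundary points $\pi/2+\mathrm iy$ with $y>0$:
\[
\log\frac1{|f(\omega)|}\ge\int_0^\infty\frac{\sin2x_0}{\pi(\cosh2y+\cos2x_0)}\log\frac1{|f(\cosh y)|}\dd y .
\]
The kernel is at least $\omega/(2\pi\cosh^2y)$. Substitute $x=\cosh y$ and use $\sinh y\le x$. \hfill$\square$

\medskip
The next lemma is the building block for Theorem \ref{th:cw}(b). It uses that a Gaussian restricted to a fine lattice is almost Gaussian after smoothing, see \cite{ban93} and \cite{mr07}. We write $\|\cdot\|_1$ for the total variation norm, $T_*$ for the image of a measure under $T$, and $N_\tau$ for the centered normal law on $\R^m$ with covariance $\tau\,\mathrm{Id}$ and density $\phi_\tau$.

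A ball of radius $\sqrt m/5$ in $\R^m$ has volume less than one. Hence every lattice of determinant one has covering radius at least $\sqrt m/5$. By the Minkowski--Hlawka theorem, see \cite{cas59}, there is also a lattice $L_m$ of determinant one whose non-zero vectors all have length at least $\sqrt m/5$.

\begin{lemma}\label{lem:block}
There is an absolute constant $R_0\ge1$ with the following property. For $m\in\N$ and $R\ge R_0$, there are distributions $Q^0,Q^1$ on $\R^m\times\R^m$ and closed sets $A^0,A^1$ such that:
\begin{itemize}
\item[\rm(i)] $\int e^{\langle u,x\rangle}Q^z(\mathrm dx)\le(1+e^{-m})e^{\|u\|^2}$ for all $u$ and $z=0,1$.
\item[\rm(ii)] $Q^z(A^z)\ge1-e^{-m}$ for $z=0,1$, and $\operatorname{dist}(A^0,A^1)\ge\sqrt m/(5R)$.
\item[\rm(iii)] Let $T=(T_1,T_2)$ have orthonormal rows, where $T_1,T_2$ have $m$ columns each. If $\Delta=T_1T_1^\top-T_2T_2^\top$ has operator norm at most $\rho\in(0,1/44]$, then
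\[
\|T_*(Q^0-Q^1)\|_1\le(44\rho)^{mR^2/50}.
\]
\end{itemize}
\end{lemma}

\textbf{Proof} Let $L$ be the dual lattice of $RL_m$. Its determinant is $R^{-m}$, so there is a point $v$ with $\operatorname{dist}(v,L)\ge\sqrt m/(5R)$. Put $\lambda=R\sqrt m/5$. By a packing argument, $RL_m$ has at most $(2j+3)^m$ points of length less than $(j+1)\lambda$. For $\tau\ge1/3$, $y\in\R^m$ and large $R_0$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Big|R^{-m}\sum_{x\in L}\phi_\tau(x+y)-1\Big|\le\sum_{j\ge1}(2j+3)^me^{-2\pi^2j^2\lambda^2/3}\le\vartheta:=e^{-mR^2/8}.
\end{equation}
For $z=0,1$, let $P^z$ be the distribution on $L+zv$ with weights proportional to $\phi_1$. By \eqref{eq:poisson}, its Laplace transform is at most $(1+3\vartheta)e^{\|u\|^2/2}$. The identity $\phi_1(x)\phi_\tau(y-x)=\phi_{1+\tau}(y)\phi_{\tau/(1+\tau)}(x-y/(1+\tau))$ and \eqref{eq:poisson} also show that
\begin{equation}\label{eq:smooth}
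|(P^0-P^1)*\phi_\tau|\le5\vartheta\,\phi_{1+\tau},\qquad\tau\ge1/2 .
\end{equation}
Consider the signed measures
\[
S_\tau=\{(P^0-P^1)*N_\tau\}\otimes N_{2-\tau},\qquad0\le\tau\le1 .
\]
Let $J=\lceil mR^2/50\rceil$ and $\tau_i=(J+i)/(2J)$, $i=1,\dots,J$. Let $b_i$ be the Lagrange weights with $f(0)=\sum_ib_if(\tau_i)$ for all polynomials $f$ of degree less than $J$. They satisfy
\[
\sum_i|b_i|\le\sum_i\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(4J)^{J-1}}{(J-1)!}\le11^J .
\]
The signed measure $\nu=\sum_ib_iS_{\tau_i}$ has total mass zero. By \eqref{eq:smooth}, its variation is dominated by $5\vartheta11^J$ times a mixture of centered normal laws with covariances at most $2\,\mathrm{Id}$. For large $R_0$, both $5\vartheta11^J$ and $3\vartheta$ are at most $e^{-m}/2$. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let $b$ be the common mass of $\nu^+$ and $\nu^-$. Define
\[
Q^0=\frac{P^0\otimes N_2+\nu^-}{1+b},\qquad Q^1=\frac{P^1\otimes N_2+\nu^+}{1+b},\qquad A^z=(L+zv)\times\R^m .
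\]
Then (i) and (ii) hold, and $Q^0-Q^1=(S_0-\sum_ib_iS_{\tau_i})/(1+b)$.

For (iii), let $k'\le2m$ be the number of rows of $T$. The measure $T_*S_\tau$ is the convolution of $(T_1)_*(P^0-P^1)$ with the centered normal density $f_\tau$ of covariance
\[
\tau T_1T_1^\top+(2-\tau)T_2T_2^\top=\mathrm{Id}+(\tau-1)\Delta .
\]
A univariate normal density with complex variance $z$, $|z-1|\le1/2$, has $L^1$-norm $(|z|/\operatorname{Re}z)^{1/2}\le2$. Diagonalizing $\Delta$, we see that $f_\tau$ extends analytically to $|\tau-1|\le1/(2\rho)$ with $\|f_\tau\|_1\le2^{k'}$. By Cauchy's formula, its $i$-th Taylor coefficient at $\tau=1$ has $L^1$-norm at most $2^{k'}(2\rho)^i$. For $\tau\in[0,1]$, the Taylor polynomial of degree $J-1$ therefore has $L^1$-error at most $2^{k'+1}(2\rho)^J$. This polynomial cancels in $f_0-\sum_ib_if_{\tau_i}$. Hence
\[
\|T_*(Q^0-Q^1)\|_1\le2(1+11^J)2^{k'+1}(2\rho)^J\le(44\rho)^J,
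\]
because $J\ge2m+3$ for large $R_0$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:cw}} (a) Let $\eta'=\eta/5$, let $C_1\ge1$ be the constant of Theorem \ref{th:good} for $\eta'$, and put $C_2=C_1+\log(1/\eta')$. Choose
\begin{equation}\label{eq:r}
r=\max\{1,\min(d,\lfloor\ell/(2C_2)\rfloor)\}.
\end{equation}
Since $\min(\ell,d)\le4C_2r$, we have $\Lambda(\eps,r)\le C\Lambda(\eps,\ell)$. If $r=1$, we apply Theorem \ref{th:good}(a) to one row. Otherwise, $k\ge C_2r$ or $\log M\ge C_2r$. In the first case we apply Theorem \ref{th:good}(c) to $\Pi_1$. In the second case, Theorem \ref{th:good}(b) gives $M\Pr(U\in G_r)\ge1/\eta'$. The first rows of the $M$ maps then all miss $G_r$ with probability at most $e^{-1/\eta'}\le\eta$.

(b) We hide copies of Lemma \ref{lem:block} by random rotations. A hidden random direction is used in a similar way by \cite{dks17}.

\textsc{Step 1: Blocks.} Let $c_1=1/4$ if $\beta\le1/2$. If $\beta>1/2$, take $c_1\le1/4$ so small that every $m\le c_1d$ satisfies
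\begin{equation}\label{eq:adm}
m^{1/2-\beta}\ge10\cdot4^\beta R_0\,\eps .
\end{equation}
We call a power of two $m$ admissible if $C_0\ell\le m\le c_1d$ and \eqref{eq:adm} holds. The constant $C_0\ge44^8$ is chosen below. Let $H_m$ be the span of the $e_j$ with $2m<j\le4m$, identified with $\R^{2m}$. These blocks are mutually orthogonal.

Given $0<\eps'\le2\eps$, apply Lemma \ref{lem:block} with $R=m^{1/2-\beta}/(5\cdot4^\beta\eps')\ge R_0$. Let $Q_m^z$ and $A_m^z$ be the images of $Q^z$ and $A^z$ in $H_m$ under $(4m)^{-\beta}O_m$, where $O_m$ is an orthogonal matrix. Then $\operatorname{dist}(A_m^0,A_m^1)\ge\eps'$. Since $\prod_m(1+e^{-m})\le2$, every product of such laws over distinct blocks lies in $\M$, and so does every mixture of these products. All coordinates outside the blocks in use are set to zero.

Take the $O_m$ Haar distributed and independent of $\Pi$. The restriction of $\Pi_s$ to $H_m$, composed with $O_m$, factors through a matrix $T$ with at most $k$ orthonormal rows and the same row space. The norm of the corresponding matrix $\Delta$ is the maximum of $|\|u'\|^2-\|u''\|^2|$ over the unit vectors $(u',u'')$ in this randomly rotated row space. For a uniformly distributed unit vector, this quantity exceeds $\rho/2$ with probability at most $2e^{-cm\rho^2}$, by concentration on the sphere. The norm is at most twice the maximum over a $1/4$-net of at most $9^k$ points, see Lemmas 5.2 and 5.4 of \cite{ver12}.

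Set $\rho=(\ell/m)^{1/4}$. The probability that $\|\Delta\|>\rho$ for some $s$ and some admissible $m$ is at most
\[
\sum_{m\ge C_0\ell}2\cdot9^{\ell}e^{-c\sqrt{m\ell}}\le\eta
\]
for large $C_0$. By Fubini's theorem, we can fix the $O_m$ such that the same bound holds with respect to $\Pi$ alone. We have $44\rho\le\rho^{1/2}$. Thus Lemma \ref{lem:block}(iii) shows that, with probability at least $1-\eta$,
\begin{equation}\label{eq:oneblock}
\|(\Pi_s)_*(Q_m^0-Q_m^1)\|_1\le\exp\Big\{-c\,\frac{m^{2-2\beta}}{\eps'^2}\log\frac m\ell\Big\}
\end{equation}
for all $s$ and all admissible $m$. If $\Pi_s$ vanishes on $H_m$, the left side is zero.

\textsc{Step 2: The case $\beta\ne1$.} Take $\eps'=2\eps$ and $(P,Q)=(Q_m^0,Q_m^1)$ for a single $m$. Then $W(P,Q)\ge\eps'(1-2e^{-m})\ge\eps$. For $\beta<1$, let $m$ be the largest power of two with $m\le c_1d$. For $\beta>1$, let it be the smallest one with $m\ge C_0\ell$. These values are admissible when $\ell/d$ and $\eps/\bar\eps$ are small enough. The condition on $\eps/\bar\eps$ ensures \eqref{eq:adm} for $\beta\le1/2$. In both cases, the right side of \eqref{eq:oneblock} is at most $e^{-c\Lambda(\eps,\ell)}$.

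\textsc{Step 3: The case $\beta=1$.} Let $m_1,\dots,m_N$ be the powers of two in $[\sqrt{d\ell},c_1d]$. For small $\ell/d$ they are admissible, $N\asymp\log(ed/\ell)$, and $N$ exceeds any prescribed constant. Take $\eps'=\eps\sqrt{40/N}\le2\eps$. For each of these blocks, the right side of \eqref{eq:oneblock} is at most $\delta=\exp(-cN^2/\eps^2)$.

We use the Gilbert--Varshamov argument. A Hamming ball of radius $N/10$ in $\mathbb F_2^N$ has at most $2^{0.47N}$ points. Let $\mathcal D$ be a maximal linear subspace whose non-zero words all have weight greater than $N/10$. By maximality, the balls around $\mathcal D$ cover $\mathbb F_2^N$. Hence $\mathcal C=\mathcal D^\perp$ has at most $2^{0.47N}$ elements. The balls around $\mathcal C$ cannot cover $\mathbb F_2^N$, so some word $y$ has distance greater than $N/10$ from $\mathcal C$. Define
\[
P=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\bigotimes_{i=1}^NQ_{m_i}^{z_i},\qquad
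Q=\frac1{|\mathcal C|}\sum_{z\in\mathcal C+y}\bigotimes_{i=1}^NQ_{m_i}^{z_i}.
\]
The union of the sets $\prod_iA_{m_i}^{z_i}$ over $z\in\mathcal C$ has $P$-probability at least $3/4$. The union over $z\in\mathcal C+y$ has $Q$-probability at least $3/4$. The two unions are at distance at least $\eps'\sqrt{N/10}=2\eps$. Therefore $W(P,Q)\ge\eps$.

Write $Q_{m_i}^z=\nu_i^0+(-1)^z\nu_i^1$, where $\nu_i^0=(Q^0_{m_i}+Q^1_{m_i})/2$ and $\nu_i^1=(Q^0_{m_i}-Q^1_{m_i})/2$. Expanding the products and averaging the characters over $\mathcal C$, we get
\[
P-Q=\sum_{w\in\mathcal D\setminus\{0\}}\{1-(-1)^{w\cdot y}\}\bigotimes_{i=1}^N\nu_i^{w_i}.
\]
The image of each product under $\Pi_s$ is the convolution of the images of its factors. On the event \eqref{eq:oneblock}, more than $N/10$ of these images have norm at most $\delta$, and the others have norm at most one. Since $\eps\le1$ and $N$ is large,
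\[
\|(\Pi_s)_*(P-Q)\|_1\le2^{N+1}\delta^{N/10}\le\exp(-cN^3/\eps^2)\le e^{-c\Lambda(\eps,\ell)}.
\]
This completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:n}} Write $\Lambda=\Lambda(\eps,\ell)$. For the upper bound, we use only $\min(k,d)$ rows of $\min(M,\lceil e^d\rceil)$ Gaussian maps. This leaves $\Lambda$ unchanged, so we may assume $\ell\le3d\le3\Lambda$. Let $\delta=e^{-C\Lambda}$ be the bound of Theorem \ref{th:cw}(a) for $\eta/2$. We reject if, for some $s$, the two projected empirical measures differ by more than $\delta/2$ on a half-space. By the Vapnik--Chervonenkis inequality, see Theorem 12.5 and Chapter 13 of \cite{dgl96}, all $2M$ empirical measures are within $\delta/5$ of their expectations on all half-spaces, except with probability at most
\[
16M(n+1)^{k+1}e^{-n\delta^2/800}.
\]
This is at most $\min(\alpha,\eta/2)$ for $n=\lceil e^{C'\Lambda}\rceil$ and a large constant $C'$. The level and the power follow.

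For the lower bound, let $c'$ be the constant in the exponent of Theorem \ref{th:cw}(b) for the error probability $\eta'=(1-\alpha-\eta)/2$. Let $c_2\le c'/2$ be small, and assume $\eps\le c_2\bar\eps$ and $\ell\le c_2p$.

Suppose first that $\ell\le c_2d$. Take $P,Q$ from Theorem \ref{th:cw}(b) and let the pairs have law $P\otimes Q$. Fix a value of $\Pi$ with $\max_s\TV(\Pi_s)\le e^{-c'\Lambda}$. By maximal coupling, we can replace each $\Pi_sX_{i,2}$ by a variable with law $(\Pi_s)_*P$ that differs from it with probability at most $e^{-c'\Lambda}$. We do so with the same kernel for each $i$, independently over $i$. The modified sample satisfies all $M$ projected hypotheses, so it is rejected with probability at most $\alpha$. The power is therefore at most $\alpha+\eta'+nMe^{-c'\Lambda}$. Since $\log M\le c_2d\le c'\Lambda/2$, power $1-\eta$ requires $n\ge\eta'e^{c'\Lambda/2}$. As $\Lambda\ge d\ge1/c_2$, this gives $\log n\ge c\Lambda$ for small $c_2$. For $M=1$, the same bound follows by direct comparison with pairs of law $P\otimes P$. This needs only the weaker level condition.

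Suppose now that $\ell>c_2d$. Then $d<p$, so that $\beta>1/2$ and $\Lambda\le Cd$. Moreover, $d$ is large because $\eps\le c_2$. We show that every test with level $\alpha$ for $P=Q\in\M$ needs $\log n\ge cd$. The argument uses random signs as in \cite{pan08}.

Let $m=\lfloor c_1d\rfloor$, and let $P$ be the law on $L_m$ with weights proportional to $\phi_1$. By Poisson summation, $\sum_{x\in L_m}\phi_1(x-u)$ is largest at $u=0$, where it is at least one. Thus $P$ has Laplace transform at most $e^{\|u\|^2/2}$ and atoms of mass at most $(2\pi)^{-m/2}$. Let $\chi$ be an odd function on $L_m$ with independent fair signs on the pairs $\{x,-x\}$, $x\ne0$. Put $Q_\chi=(1+\chi)P$. We scale both laws by $m^{-\beta}$ and place them in the first $m$ coordinates. They lie in $\M$, and by \eqref{eq:adm},
\[
W(P,Q_\chi)\ge\frac{m^{1/2-\beta}}5\cdot\frac{1-P(\{0\})}2\ge\eps .
\]
The unordered pairs $\{x_i,-x_i\}$, $i\le n$, have the same joint law under $P^{n}$ and under $\E Q_\chi^{n}$. Given that they are distinct, the signs are independent and fair under both. The two laws therefore differ by at most $n^2(2\pi)^{-m/2}$ on every event. Comparing $P\otimes P$ with $P\otimes Q_\chi$, we see that the average power is at most $\alpha+n^2(2\pi)^{-m/2}$. Hence $\log n\ge cd$. \hfill$\square$

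\medskip
\textbf{Proof of Corollary \ref{cor}} For $p=\infty$ we have $\eps\asymp d^{1/2-\beta}$ and $\Lambda(\eps,\ell)\asymp d\,\psi(d/\ell)$. Since $\psi$ is non-decreasing, a constant factor in $\Lambda$ is compensated by a constant factor in $d$. By Theorem \ref{th:n}, it suffices to solve $d\,\psi(d/\ell)=\log n$ up to constants. If $\ell\ge\log n$, then $d=\log n$. Otherwise, put $x=(\log n)/\ell$. In the three cases, $d/\ell$ is of order $x/\log(ex)$, $x/\log^3(ex)$ and $x^{1/(2\beta-1)}$, respectively. Substitution in $d^{1/2-\beta}$ gives $\eps^*(\log n,\ell)$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:cvm}} Let $\Delta_n(u)\le2$ be the sum of the Kolmogorov distances of $F_{n,1}(u,\cdot)$ and $F_{n,2}(u,\cdot)$ from their expectations. By \cite{mas90}, each distance exceeds $x$ with probability at most $2e^{-2nx^2}$. Hence $\E[n\Delta_n(u)^2]\le4$, whatever the dependence within the pairs. If the projected marginals agree, then $D_n(u)\le n\Delta_n(u)^2$. The claims about the level follow from Markov's inequality.

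The centered bootstrap statistic is obtained by resampling the pairs. It replaces $F_{n,1}-F_{n,2}$ by $(F^*_{n,1}-F_{n,1})-(F^*_{n,2}-F_{n,2})$ and $\bar F_n$ by $\bar F_n^*$. By the same bound, its conditional expectation is at most $4$. Its $(1-\alpha)$-quantile is thus at most $4/\alpha$, and it suffices to treat the critical value $4/\alpha$.

Let $\kappa_n(u)$ be the Kolmogorov distance between $F=F_{n,1}(u,\cdot)$ and $G=F_{n,2}(u,\cdot)$. By symmetry, assume $F(y_0)-G(y_0)=\kappa_n(u)$ for some $y_0$. The set $\{y\le y_0;F(y)\ge F(y_0)-\kappa_n(u)/2\}$ has $F$-measure at least $\kappa_n(u)/2$, and $F-G\ge\kappa_n(u)/2$ on it. So $D_n(u)\ge n\kappa_n(u)^3/16$. Together with $\kappa\le\kappa_n+\Delta_n$, this gives
\begin{equation}\label{eq:cube}
64D_n(u)\ge n\kappa(u)^3-8n\Delta_n(u)^2 .
\end{equation}

Take $\eta'=\eta/5$ and $r$ as in \eqref{eq:r} with $k=1$. Write $\Lambda=\Lambda(\eps,1+\log M)$. If $r=1$, Theorem \ref{th:good}(a) and Markov's inequality show that at least half of the directions lie in $G_1$, with probability at least $1-4\eta'$. If $r\ge2$, then $M\Pr(U\in G_r)\ge1/\eta'$. By Chebyshev's inequality, the fraction of directions in $G_r$ is then at least $\Pr(U\in G_r)/2\ge e^{-C_1r}/2$, with the same probability. For $M=\infty$ these bounds hold surely. Since $r\le d\le\Lambda$, the average of $\kappa^3$ over the directions is at least $e^{-C\Lambda}$ on this event.

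With probability at least $1-\eta'$, the average of $8n\Delta_n^2$ is at most $32/\eta'$. By \eqref{eq:cube}, we obtain
\[
64\CvM_{n,M}\ge ne^{-C\Lambda}-32/\eta'
\]
with probability at least $1-\eta$. The right side exceeds $256/\alpha$ if $\log n$ is at least a sufficiently large multiple of $\Lambda$. \hfill$\square$

\end{appendix}

\begin{thebibliography}{}

\bibitem[arXiv:2612.32456(2026)]{res26}
arXiv:2612.32456 (2026). Sharp stability for restricted Cram\'er--Wold projections. Preprint.

\bibitem[Banaszczyk(1993)]{ban93}
Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. {\em Mathematische Annalen 296}, 625--635.

\bibitem[Bobkov and G\"otze(2024)]{bg24}
Bobkov, S. G. and F. G\"otze (2024). Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

\bibitem[Carbery and Wright(2001)]{cw01}
Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Mathematical Research Letters 8}, 233--248.

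\bibitem[Cassels(1959)]{cas59}
Cassels, J. W. S. (1959). {\em An Introduction to the Geometry of Numbers}. Berlin: Springer.

\bibitem[Cuesta-Albertos and Febrero-Bande(2010)]{cf10}
Cuesta-Albertos, J. A. and M. Febrero-Bande (2010). A simple multiway ANOVA for functional data. {\em TEST 19}, 537--557.

\bibitem[Cuesta-Albertos et al.(2006)]{cfr06}
Cuesta-Albertos, J. A., R. Fraiman and T. Ransford (2006). Random projections and goodness-of-fit tests in infinite-dimensional spaces. {\em Bulletin of the Brazilian Mathematical Society 37}, 477--501.

\bibitem[Cuesta-Albertos et al.(2007)]{cfr07}
Cuesta-Albertos, J. A., R. Fraiman and T. Ransford (2007). A sharp form of the Cram\'er--Wold theorem. {\em Journal of Theoretical Probability 20}, 201--209.

\bibitem[Devroye et al.(1996)]{dgl96}
Devroye, L., L. Gy\"orfi and G. Lugosi (1996). {\em A Probabilistic Theory of Pattern Recognition}. New York: Springer.

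\bibitem[Diakonikolas et al.(2017)]{dks17}
Diakonikolas, I., D. M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\em Proceedings of FOCS 2017}, 73--84.

\bibitem[Ditzhaus and Gaigall(2018)]{dg18}
Ditzhaus, M. and D. Gaigall (2018). A consistent goodness-of-fit test for huge dimensional and functional data. {\em Journal of Nonparametric Statistics 30}, 834--859.

\bibitem[Ditzhaus and Gaigall(2020)]{dg20}
Ditzhaus, M. and D. Gaigall (2020). Testing marginal homogeneity in Hilbert spaces with applications to stock market returns. arXiv:2001.02488.

\bibitem[Han(2023)]{han23}
Han, R. (2023). Sliced Wasserstein distance between probability measures on Hilbert spaces. arXiv:2307.05802.

\bibitem[Khalfin and Klebanov(1994)]{kk94}
Khalfin, L. A. and L. B. Klebanov (1994). A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. {\em Annals of Probability 22}, 2235--2241.

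\bibitem[Lei(2020)]{lei20}
Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. {\em Bernoulli 26}, 767--798.

\bibitem[Massart(1990)]{mas90}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Annals of Probability 18}, 1269--1283.

\bibitem[Micciancio and Regev(2007)]{mr07}
Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. {\em SIAM Journal on Computing 37}, 267--302.

\bibitem[Najman and Svarc(2026)]{ns26}
Najman, F. A. and M. Svarc (2026). Mixed Gaussian projections for two-sample testing of functional data. arXiv:2608.06542.

\bibitem[Nazarov et al.(2003)]{nsv03}
Nazarov, F., M. Sodin and A. Volberg (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. {\em Israel Journal of Mathematics 133}, 269--283.

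\bibitem[Paninski(2008)]{pan08}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. {\em IEEE Transactions on Information Theory 54}, 4750--4755.

\bibitem[Stein and Weiss(1971)]{sw71}
Stein, E. M. and G. Weiss (1971). {\em Introduction to Fourier Analysis on Euclidean Spaces}. Princeton: Princeton University Press.

\bibitem[Vershynin(2012)]{ver12}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\em Compressed Sensing: Theory and Applications}, 210--268. Cambridge: Cambridge University Press.

\end{thebibliography}
\end{document}
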